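\documentclass[3p]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,bm,booktabs,enumerate}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathcal{X}}

\begin{document}

\begin{frontmatter}
\title{On the incremental stability of Gated Recurrent Units\\ initialized outside their invariant set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines what the Incremental Input-to-State Stability ($\delta$ISS) condition of Bonassi, Farina, and Scattolini for Gated Recurrent Units (GRUs), in its version for the unit cube, guarantees for initial states of size $\lambda>1$.
In a single-layer network that meets the condition with residual $\nu<0$, initial errors are amplified at most four times if $\lambda\le 1/(1+\nu)$, while for larger $\lambda$ no bound in terms of $\nu$ and $\lambda$ exists.
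The $\delta$ISS property persists for every $\lambda$, but its constants can be doubly exponential in $\lambda$. The worst case of their logarithm is found up to a factor $1+o(1)$ as $\lambda\to\infty$, and three units attain it.
Doubly exponential growth also occurs for Gaussian recurrent matrices, however much they are scaled down, with probability tending to one as the width increases. Bounds for deep networks are given as well.
\end{abstract}
\end{frontmatter}

\section{Introduction}
Recurrent neural networks, and Gated Recurrent Units (GRUs, \cite{cho}) among them, are now common models in system identification and predictive control \cite{survey}.
Their use in these fields often rests on Incremental Input-to-State Stability ($\delta$ISS, \cite{angeli,bayer}), by which errors on the initial state fade and small errors on the input have small effects.
The constants in the $\delta$ISS estimate matter too. They tell how long a model must run before it can be trusted, and they enter the design of predictive controllers \cite{nmpc}.

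Bonassi, Farina, and Scattolini \cite{bfs} gave two sufficient conditions for the $\delta$ISS of a GRU.
The first \cite[Theorem 2]{bfs} covers initial states of norm at most $\lambda$, but it fails for all large $\lambda$ whenever the update gate depends on the state.
The second \cite[Corollary 1]{bfs} is the case $\lambda=1$, and it is the one they enforce in training. We call a network \emph{certified} if it meets this second condition.
Every trajectory enters the unit cube in finite time, but the $\delta$ISS of a certified network during the approach is left without guarantee \cite[Remarks 2 and 4]{bfs}.
Recent analyses of related architectures \cite{mgu,cfn,light} also assume that the state starts in a fixed invariant cube.

In another line of work, Can, Krishnamurthy, and Schwab \cite{can} showed by mean-field methods that the update gate of a random GRU creates slow modes, and that its forget (or reset) gate enlarges the spectrum of the Jacobian.
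The same authors observed chaotic transients whose length grows with the width \cite{gating}.
Our constructions combine these two roles of the gates. The networks of \cite{can,gating}, however, are far from being certified, whereas here the weights can be arbitrarily small and the gain is supplied by the state.
Large transients in stable systems are, of course, a classical concern \cite{peaking}.

We know of no lower bound on the $\delta$ISS estimates of certified GRUs outside the cube. This paper gives three results on single-layer networks with unity-bounded inputs.
First, a certified GRU is $\delta$ISS on every bounded set, so $\lambda$ can be removed from the condition. It cannot be removed from the estimate: if the recurrent matrix of the update gate has norm $c>0$, the \emph{logarithm} of the best constant can be of order $e^{c\lambda}\log\lambda/\lambda$. We find this worst case with its leading coefficient, and the lower bound applies to any choice of comparison functions.
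Second, we find the exact radius up to which the residual of the condition bounds the amplification of initial errors. For the clearance $0.05$ used in \cite{bfs}, it is $20/19$.
Third, doubly exponential growth is typical of wide networks with random recurrent matrices, and for Gaussian matrices we identify its exponent asymptotically.

Section \ref{sec:model} recalls the model and estimates the time spent outside the cube.
The three results are stated in Section \ref{sec:single}, and deep GRUs are treated in Section \ref{sec:deep}.
Section \ref{sec:example} evaluates the bounds on two small networks. The longer proofs are in the appendices.

\medskip
\noindent\textbf{Notation and preliminaries}
The symbol $\|\cdot\|$ denotes the infinity-norm of a vector, or the induced norm of a matrix, and $\|\cdot\|_2$ is the Euclidean norm.
For a sequence $\bm u$ we set $\|\bm u\|=\sup_k\|u(k)\|$.
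A prime denotes transposition, $[A]_{ij}$ an entry of $A$, $e_i$ the $i$-th coordinate vector, and $\circ$ the element-wise product.
Given two trajectories $x_a$ and $x_b$, we write $\Delta x=x_a-x_b$, and likewise for other signals.
The functions $\sigma(t)=1/(1+e^{-t})$ and $\phi(t)=\tanh t$ act element-wise.
They are concave and nonnegative on $[0,\infty)$, hence
\begin{equation}\label{eq:concave}
\sigma(\ell t)\le\ell\,\sigma(t),\qquad \phi(\ell t)\le\ell\,\phi(t)\qquad\text{for }t\ge0,\ \ell\ge1 .
\end{equation}
Logarithms are natural. Unless stated otherwise, asymptotic notation refers to $\lambda\to\infty$ for a fixed network, and $C$ denotes a positive constant which may depend on the network and change from line to line.

\section{Single-layer GRU model}\label{sec:model}
A GRU layer with state $x\in\mathbb R^n$ and input $u\in\mathbb R^{n_u}$ is the system
\begin{equation}\label{eq:gru}
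\left\{\begin{aligned}
x^+&=F(x,u)=z\circ x+(1-z)\circ r,\\
z&=\sigma(W_zu+U_zx+b_z),\\
f&=\sigma(W_fu+U_fx+b_f),\\
r&=\phi\big(W_ru+U_r(f\circ x)+b_r\big),
\end{aligned}\right.
\end{equation}
with update gate $z$ and forget gate $f$. The linear output map plays no role here and is omitted.

\begin{assumption}\label{ass:u}
The input takes values in $\mathcal U=[-1,1]^{n_u}$, and the initial state lies in $\X_\lambda=[-\lambda,\lambda]^n$, with $\lambda\ge1$.
\end{assumption}

Since $0<z_i<1$ and $|r_i|<1$, any input, even one outside $\mathcal U$, gives
\begin{equation}\label{eq:shrink}
|x_i^+|-1\le z_i\,(|x_i|-1).
\end{equation}
In particular every $\X_\lambda$ is invariant.
As in \cite{bfs}, let $\bar\sigma_z=\sigma(\|W_z\ U_z\ b_z\|)$, $\bar\sigma_f=\sigma(\|W_f\ U_f\ b_f\|)$, and $\bar\phi_r=\phi(\|W_r\ U_r\ b_r\|)$. The \emph{residual} of the network is
\begin{equation}\label{eq:nu}
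\nu=\nu_1+\nu_2-1,\qquad
\nu_1=\|U_r\|\Big(\frac14\|U_f\|+\bar\sigma_f\Big),\qquad
\nu_2=\frac14\,\frac{1+\bar\phi_r}{1-\bar\sigma_z}\,\|U_z\| ,
\end{equation}
and the network is certified if $\nu<0$. The following facts are known.

\begin{lemma}[{\cite[proofs of Lemma 2 and Theorem 2]{bfs}}]\label{lem:bfs}
For every $\lambda$ there is a least finite time $T(\lambda)$ at which all trajectories starting in $\X_\lambda$ are in $\X_1$.
If the network is certified, there is $g\ge0$ such that on $\X_1\times\mathcal U$
\begin{equation}\label{eq:contract}
\|\Delta x^+\|\le\rho\|\Delta x\|+g\|\Delta u\|,\qquad \rho=1+(1-\bar\sigma_z)\nu\in[\tfrac12,1).
\end{equation}
\end{lemma}

Here $\rho$ is the largest value, over $z_i\le\bar\sigma_z$, of the coefficient $z_i+(1-z_i)\nu_1+(1-\bar\sigma_z)\nu_2$ obtained in \cite{bfs}.
To describe the motion outside the cube we use two nonnegative parameters of the update gate,
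\begin{equation}\label{eq:cw}
c=\|U_z\|,\qquad w=\|W_z\ U_z\ b_z\|-\|U_z\| .
\end{equation}
Then $\bar\sigma_z=\sigma(w+c)$. Since $\nu_2<1$, every certified network satisfies
\begin{equation}\label{eq:admissible}
c\,(1+e^{w+c})<4 .
\end{equation}

\begin{lemma}\label{lem:basic}
Every trajectory starting in $\X_\lambda$ satisfies $\|x(k)\|\le\ell_k$, where
\begin{equation}\label{eq:ell}
\ell_0=\lambda,\qquad \ell_{k+1}=1+\sigma(w+c\ell_k)(\ell_k-1).
\end{equation}
Moreover, there is $L\ge1$ such that $\|\Delta x^+\|\le L\ell\,(\|\Delta x\|+\|\Delta u\|)$ on $\X_\ell\times\mathbb R^{n_u}$, for every $\ell\ge1$.
\end{lemma}
\begin{proof}
On $\X_\ell\times\mathcal U$ the argument of $z_i$ is at most $(w+c)+c(\ell-1)$, so the first claim follows from \eqref{eq:shrink}.
For the second, write $\Delta x^+=z_a\circ\Delta x+\Delta z\circ(x_b-r_b)+(1-z_a)\circ\Delta r$.
The gates are globally Lipschitz in $(x,u)$, we have $\|x_b-r_b\|\le2\ell$, and $\|\Delta r\|\le\|W_r\|\|\Delta u\|+\|U_r\|(\|\Delta x\|+\ell\|\Delta f\|)$.
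\end{proof}

The bound \eqref{eq:ell} treats all the large units as if their update gates could be saturated together. The extent to which this can really happen is measured by
\begin{equation}\label{eq:kappa}
\kappa(U_z)=\max_{S,\,\xi}\ \min_{i\in S}\,(U_z\xi)_i ,
\end{equation}
where $S$ ranges over the nonempty sets of units, and $\xi$ over the vectors of $[-1,1]^n$ that vanish outside $S$. Clearly $0\le\kappa(U_z)\le c$.

\begin{lemma}\label{lem:entry}
With $\kappa=\kappa(U_z)$, any GRU satisfies $T(\lambda)\le Ce^{\kappa\lambda}\log\lambda$ for $\lambda\ge2$.
\end{lemma}
\begin{proof}
See \ref{app:single}.
\end{proof}

\section{Stability bounds for single-layer GRUs}\label{sec:single}
We first recall the property under study and introduce the quantities to be estimated.

\begin{definition}[$\delta$ISS]
System \eqref{eq:gru} is $\delta$ISS on $\X_\lambda$ if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that any two trajectories obeying Assumption \ref{ass:u} satisfy, for all $k\ge0$,
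\begin{equation}\label{eq:diss}
\|\Delta x(k)\|\le\beta(\|\Delta x(0)\|,k)+\gamma(\|\Delta\bm u\|).
\end{equation}
\end{definition}

\begin{definition}\label{def:measures}
Consider all pairs of trajectories obeying Assumption \ref{ass:u}.
\begin{enumerate}[i.]
\itemsep0em
\item The \emph{$\delta$ISS constant} $\mu(\lambda)$ of a certified network is the least $\mu\le\infty$ such that $\|\Delta x(k)\|\le\mu\,(\rho^k\|\Delta x(0)\|+\|\Delta\bm u\|)$ for all pairs and all $k$.
\item The \emph{amplification} $\alpha(\lambda)$ is the supremum of $\|\Delta x(k)\|/\|\Delta x(0)\|$ over $k$ and over distinct trajectories with the same input.
\item A pair \emph{separates} if $\|\Delta x(k)\|\ge\frac14$ for some $k$. The \emph{state precision} $P_x(\lambda)$ is the supremum of $-\log(4\|\Delta x(0)\|)$ over the separating pairs with the same input. The \emph{input precision} $P_u(\lambda)$ is the supremum of $-\log(4\|\Delta\bm u\|)$ over the separating pairs with the same initial state.
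\end{enumerate}
\end{definition}

Up to a change of base, the precisions count the digits of the data that are needed to predict the state within $\frac14$. By definition,
\begin{equation}\label{eq:order}
P_x\le\log\alpha\le\log\mu,\qquad P_u\le\log\mu .
\end{equation}
When the precisions are finite, any functions for which \eqref{eq:diss} holds satisfy $\beta(e^{-P_x}/4,0)\ge\frac14$ and $\gamma(e^{-P_u}/4)\ge\frac14$.
Lower bounds on the precisions therefore cannot be avoided by a slower decay rate or by nonlinear gains.

\subsection{Worst-case networks}
The worst case is described by the function
\begin{equation}\label{eq:Phi}
\Phi_{c,w}(\lambda)=
\begin{cases}
\dfrac{e^{w+c\lambda}\,\log\lambda}{c\,\lambda}&\text{if }c>0,\\[3mm]
\dfrac{(\log\lambda)^2}{2\log(1+e^{-w})}&\text{if }c=0 .
\end{cases}
\end{equation}

\begin{theorem}\label{thm:upper}
A certified single-layer GRU is $\delta$ISS on $\X_\lambda$ for every $\lambda\ge1$, and $\mu(\lambda)$ is finite. With $c$ and $w$ as in \eqref{eq:cw},
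\begin{equation}\label{eq:upper}
\log\mu(\lambda)\le(1+o(1))\,\Phi_{c,w}(\lambda).
\end{equation}
Moreover, for $\lambda\ge2$,
\begin{equation}\label{eq:upperkappa}
\log\mu(\lambda)\le C\,e^{\kappa(U_z)\lambda}(\log\lambda)^2 .
\end{equation}
\end{theorem}
\begin{proof}
See \ref{app:single}.
\end{proof}

The proof just multiplies Lipschitz constants until the cube is reached. Crude as this looks, \eqref{eq:upper} cannot be improved.
For $a,b>0$ and $c,w\ge0$, consider the network with three units and one input given by
\begin{equation}\label{eq:net}
U_z=c\,(e_1+e_2)e_1',\quad b_z=w\,(e_1+e_2),\quad
U_f=b\,(e_1-e_2)e_3',\quad U_r=\tfrac a2\,e_3(e_1-e_2)',\quad W_r=a\,e_3,
\end{equation}
all other weights being zero. Its parameters \eqref{eq:cw} are $c$ and $w$, and its residual is
\begin{equation}\label{eq:netnu}
\nu=a\Big(\frac b4+\sigma(b)\Big)+\frac c4\,(1+e^{w+c})\big(1+\phi(2a)\big)-1 .
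\end{equation}
If $x_1(0)=x_2(0)=\lambda$, the first two units keep a common value $y_k$. Since $\sigma(t)-\sigma(-t)=\phi(t/2)$, the dynamics reduce to
\begin{equation}\label{eq:netdyn}
y_{k+1}=\sigma(w+cy_k)\,y_k,\qquad
x_3^+=\frac{x_3}2+\frac12\,\phi\Big(au+\frac{a\,y_k}2\,\phi\Big(\frac{b\,x_3}2\Big)\Big).
\end{equation}
Thus two units are held almost still by their update gates, and their value multiplies the gain of a loop that the third unit closes through their forget gates.
Linearizing along $x_3\equiv0$, $u\equiv0$, one gets for any $K\ge0$
\begin{equation}\label{eq:product}
\alpha(\lambda)\ge\prod_{k<K}\Big(\frac12+\frac{ab}8\,y_k\Big).
\end{equation}

\begin{theorem}\label{thm:lower}
Let $c,w\ge0$ satisfy \eqref{eq:admissible}, and let $b>0$. For every sufficiently small $a>0$ the network \eqref{eq:net} is certified, and each of $P_x(\lambda)$, $P_u(\lambda)$, $\log\alpha(\lambda)$, and $\log\mu(\lambda)$ equals $(1+o(1))\,\Phi_{c,w}(\lambda)$.
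\end{theorem}
\begin{proof}
See \ref{app:single}.
\end{proof}

\begin{remark}
Since \eqref{eq:admissible} is necessary for certification, \eqref{eq:upper} is attained for every pair $(c,w)$ that a certified network can have.
In particular, let $c^\star\approx1.04$ solve $c(1+e^c)=4$. Every number in $(0,c^\star)$ is the limit of $\lambda^{-1}\log\log\mu(\lambda)$ for some certified network, and no certified network reaches $c^\star$.
Taking $w=0$ and $a,b,c$ small, one obtains doubly exponential growth with arbitrarily small weights, and with a residual arbitrarily close to its minimum $-1$.
\end{remark}

The above results concern large $\lambda$. The next one locates the radius at which the residual stops controlling the transient.

\begin{theorem}\label{thm:radius}
Let $\varepsilon\in(0,1)$ and $\lambda\ge1$.
\begin{enumerate}[i.]
\itemsep0em
\item If $\lambda\le1/(1-\varepsilon)$, every single-layer GRU with $\nu\le-\varepsilon$, of any width, has $\alpha(\lambda)\le4$.
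\item If $\lambda>1/(1-\varepsilon)$, there are $a,b,\eta>0$ such that, for $c=0$ and every $w\ge0$, the network \eqref{eq:net} has $\nu=-\varepsilon$ and $\alpha(\lambda)\ge\exp(\eta\,e^w)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See \ref{app:single}.
\end{proof}

Beyond the radius $1/(1-\varepsilon)$, then, the amplification can be doubly exponential in a bias that has no effect on the residual.

\subsection{Typical networks}
The network \eqref{eq:net} relies on an exact symmetry between two units. The following criterion needs no symmetry, and involves neither the input weights nor the biases.

\begin{proposition}\label{prop:criterion}
Consider any GRU \eqref{eq:gru}. Let $S$ be a set of units, $j\in S$, $p\notin S$, $h\in(0,1)$, $\theta>0$, and let $\xi\in[-1,1]^n$ vanish outside $S$.
Define $v\in\mathbb R^n$ by $v_j=h\xi_j$, by $v_l=\xi_l$ if $l\ne j$ and $(U_f\xi)_l>0$, and by $v_l=0$ otherwise. Suppose that
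\begin{enumerate}[(a)]
\itemsep0em
\item $(U_z\xi)_i\ge\theta$ for all $i\in S$, and $(U_z\xi)_p<0$;
\item $(U_f\xi)_j=0$, and $(U_f\xi)_l\ne0$ for all $l\in S\setminus\{j\}$;
\item $(U_rv)_p=0$, and $(U_rv)_m\ne0$ for all $m\notin S\cup\{p\}$;
\item $\xi_j$, $[U_f]_{jj}$, $[U_f]_{jp}$, and $[U_r]_{pj}$ are nonzero.
\end{enumerate}
Then, for all large $\lambda$,
\begin{equation}\label{eq:lowertheta}
P_x(\lambda)\ge\frac{e^{\theta\lambda}\log\lambda}{C\lambda},
\end{equation}
and this bound is achieved by pairs of trajectories with zero input.
\end{proposition}
\begin{proof}
See \ref{app:single}.
\end{proof}

The two equalities in (b) and (c) can be met by tuning $\xi$ and $h$, that is, the initial state, rather than the weights. For this reason the criterion applies to most wide random networks.

\begin{theorem}\label{thm:random}
Let $G_z,G_f,G_r$ be independent $n\times n$ random matrices, each with independent and identically distributed entries having a symmetric density.
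Let $\mathcal G$ be the family of all GRUs \eqref{eq:gru} with $U_z=s_zG_z$, $U_f=s_fG_f$, $U_r=s_rG_r$, where the scales $s_z,s_f,s_r>0$, the input weights, and the biases are arbitrary.
\begin{enumerate}[i.]
\itemsep0em
\item With probability at least $1-(31/32)^{\lfloor n/3\rfloor}$, every network in $\mathcal G$ has $\liminf_{\lambda\to\infty}\lambda^{-1}\log P_x(\lambda)>0$.
\item Let the entries be standard Gaussian, and fix $\eta\in(0,1)$. With probability tending to one as $n\to\infty$, every certified network in $\mathcal G$ has $\kappa(U_z)\ge0.09\,s_z\sqrt n$ and
\begin{equation}\label{eq:typical}
(1-\eta)\,\kappa(U_z)\le\liminf_{\lambda\to\infty}\frac{\log P_x(\lambda)}\lambda
\le\limsup_{\lambda\to\infty}\frac{\log\log\mu(\lambda)}\lambda\le\kappa(U_z).
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
See \ref{app:single}.
\end{proof}

\begin{remark}
Any network in $\mathcal G$ becomes certified when $s_z$ and $s_r$ are reduced enough. Shrinking the weights thus yields the certificate, but it does not remove the double exponential.
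In Theorem \ref{thm:random} the network is drawn first and $\lambda\to\infty$ afterwards, and the value of $\lambda$ at which the growth sets in is not estimated.
The lower bounds concern worst-case initial states. Nothing is claimed for randomly drawn ones, or for the distribution of trained weights.
\end{remark}

\section{Stability bounds for deep GRUs}\label{sec:deep}
A deep GRU consists of $M$ layers of the form \eqref{eq:gru}, marked by the superscript $i$, with inputs $u^1=u$ and $u^i=x^{i-1,+}$ for $i\ge2$.
Its state $x$ collects the states of all the layers, and $\X_\lambda$ is the corresponding cube.
If all the layers are certified, Definition \ref{def:measures} is used with any fixed $\rho\in(\max_i\rho^i,1)$.
A layer may now receive inputs of size $\lambda$, which accounts for the $\lambda$-dependent input terms in \cite[Proposition 3]{bfs}. These terms do not affect the exponents found above.

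\begin{proposition}\label{prop:deep}
A deep GRU whose layers are all certified is $\delta$ISS on $\X_\lambda$ for every $\lambda\ge1$. With $\kappa=\max_i\kappa(U_z^i)$, it satisfies $\log\mu(\lambda)\le Ce^{\kappa\lambda}(\log\lambda)^2$ for $\lambda\ge2$.
If in addition some layer meets the hypotheses of Proposition \ref{prop:criterion}, then \eqref{eq:lowertheta} holds for the deep network for all large $\lambda$.
\end{proposition}
\begin{proof}
See \ref{app:deep}.
\end{proof}

\section{Illustrative example}\label{sec:example}
We evaluate \eqref{eq:product} on two instances of \eqref{eq:net}, both meeting the requirement $\nu<-0.05$ adopted in \cite{bfs}. The figures below are analytical bounds and involve no simulation.

For the first network, $a=0.1$, $b=16$, $c=0.5$, and $w=0$. Then $\nu\approx-0.104$, and Theorem \ref{thm:radius} gives $\alpha(\lambda)\le4$ for $\lambda\le1.11$.
The decrement of $y_k$ is $y_k/(1+e^{y_k/2})$, a decreasing function of $y_k\ge3$.
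For $\lambda\ge5$, therefore, $y_k\ge\lambda-2$ during at least $2(1+e^{(\lambda-2)/2})/(\lambda-2)$ steps, and each of them contributes to \eqref{eq:product} a factor of at least $0.5+0.2(\lambda-2)$. The resulting bounds are listed in Table \ref{tab:bounds}.

\begin{table}[h]
\centering
\caption{Lower bounds for the first network}\label{tab:bounds}
\begin{tabular}{cccc}
\toprule
$\lambda$ & Steps & Factor per step & Amplification $\alpha(\lambda)$\\
\midrule
$10$ & $14$ & $2.1$ & $10^{4}$\\
$20$ & $900$ & $4.1$ & $10^{550}$\\
$40$ & $9\cdot10^6$ & $8.1$ & $10^{8\,000\,000}$\\
\bottomrule
\end{tabular}
\end{table}

For the second network, $a=0.19$, $b=16$, $c=0$, and $w=7$, which corresponds to a memory of about $1100$ steps.
Starting from $\lambda=2$, one has $y_k\ge2\exp(-ke^{-7})\ge1.6$ for $k\le244$, and each of these steps contributes a factor of at least $1.108$.
Hence $\alpha(2)>10^{10}$, although $\alpha(1)=1$.

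\section{Conclusions}
The $\delta$ISS condition of \cite{bfs} for the unit cube has been shown to imply $\delta$ISS on every bounded set, for single-layer and deep GRUs.
For single-layer networks, its residual bounds the amplification of initial errors exactly up to the radius $1/(1+\nu)$.
For large radii the best estimates can be doubly exponential, and they are so for most wide random networks.
Initial states that come from an estimator, or are learned together with the weights, should therefore be clipped to the unit cube.
The exact exponent of an arbitrary certified network is not determined here: it is at most $\kappa(U_z)$, and at least any $\theta$ allowed by Proposition \ref{prop:criterion}.

\appendix
\section{Proofs for single-layer GRUs}\label{app:single}
Two of the proofs use the $i$-th row of the Jacobian of $F$ with respect to $x$, which is
\begin{equation}\label{eq:jac}
J_i=z_ie_i'+(1-z_i)\Big[z_i(x_i-r_i)\,e_i'U_z+(1-r_i^2)\sum_l[U_r]_{il}\big(f_l\,e_l'+x_lf_l(1-f_l)\,e_l'U_f\big)\Big].
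\end{equation}
Its norm $\|J_i\|$ is the sum of the absolute values of its entries.

\bigskip
\noindent\textbf{\emph{Proof of Lemma \ref{lem:entry}}}
Suppose that at some instant the set $S=\{i:|x_i|>2\}$ is nonempty. Let $\xi$ equal $x/\lambda$ on $S$ and zero elsewhere, so that $\|x-\lambda\xi\|\le2$.
By \eqref{eq:kappa}, some $i\in S$ has $(U_z\xi)_i\le\kappa$. The argument of $z_i$ is then at most $\kappa\lambda+C$, whence $z_i\le1-e^{-\kappa\lambda}/C$. Charge the instant to this unit.
By \eqref{eq:shrink}, the positive part of $|x_i|-1$ never increases, and each charge multiplies it by at most $1-e^{-\kappa\lambda}/C$.
It starts below $\lambda$ and exceeds $1$ whenever $i$ is charged, so no unit is charged more than $1+Ce^{\kappa\lambda}\log\lambda$ times.
Hence $T(\lambda)\le n(1+Ce^{\kappa\lambda}\log\lambda)+T(2)$. \hfill$\blacksquare$

\bigskip
The upper and lower bounds involving $\Phi_{c,w}$ rest on the same scalar estimate.

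\begin{lemma}\label{lem:scalar}
Fix $c,w\ge0$, $d\in\{0,1\}$, $H\ge2$, and $A>0$. Let $y_0=\lambda$ and $y_{k+1}=d+\sigma(w+cy_k)(y_k-d)$, and let $K$ be the first index with $y_K\le H$. Then
$\sum_{k<K}\log(Ay_k)=(1+o(1))\,\Phi_{c,w}(\lambda)$.
\end{lemma}
\begin{proof}
Let $c=0$, and put $\omega=\log(1+e^{-w})$. Then $y_k-d=e^{-\omega k}(\lambda-d)$. It follows that $K=\omega^{-1}\log\lambda+O(1)$, and that $\log(Ay_k)=\log\lambda-\omega k+O(1)$ for $k<K$. The sum is thus $(\log\lambda)^2/(2\omega)+O(\log\lambda)$.

Let $c>0$. A step starting from $y$ has length $\psi(y)=(y-d)/(1+e^{w+cy})$, which tends to zero as $y\to\infty$.
The function $V(y)=e^{w+cy}/(cy)$ has derivative $(1-1/(cy))\,e^{w+cy}/y$. By the mean value theorem, $V(y)-V(y-\psi(y))\to1$ as $y\to\infty$.
On any fixed interval $[H,Y]$ the function $\psi$ is bounded away from zero, so only $O(1)$ steps start there.
Therefore $K=(1+o(1))V(\lambda)$, and only $O(V(\lambda/2))=o(V(\lambda))$ of these steps start below $\lambda/2$.
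Each of the latter contributes $O(\log\lambda)$ to the sum, and each of the others contributes $\log\lambda+O(1)$. The sum is thus $(1+o(1))V(\lambda)\log\lambda$.
\end{proof}

\bigskip
\noindent\textbf{\emph{Proof of Theorem \ref{thm:upper}}}
Consider two trajectories, and put $T=T(\lambda)$ and $D_k=\|\Delta x(k)\|+\|\Delta\bm u\|$.
Lemma \ref{lem:basic} gives $D_{k+1}\le2L\ell_kD_k$. Hence $D_k\le\Pi D_0$ for $k\le T$, where $\Pi=\prod_{k<T}2L\ell_k$.
From time $T$ on, both trajectories are in $\X_1$, and \eqref{eq:contract} gives
\[
\|\Delta x(k)\|\le\rho^{k-T}\,\Pi D_0+\frac g{1-\rho}\|\Delta\bm u\|\qquad(k\ge T).
\]
Combining the two ranges of $k$, and using $\rho\ge\frac12$, we obtain
\begin{equation}\label{eq:mu}
\mu(\lambda)\le\rho^{-T}\Pi+\frac g{1-\rho}\le C\prod_{k<T}4L\ell_k<\infty ,
\end{equation}
which proves the $\delta$ISS property.
Let $K$ be the first index with $\ell_K\le2$. Then $T\le K+T(2)$, so the factors with $k\ge K$ contribute a constant, and Lemma \ref{lem:scalar} with $d=1$ yields \eqref{eq:upper}.
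Using instead $\ell_k\le\lambda$ and Lemma \ref{lem:entry} in \eqref{eq:mu} yields \eqref{eq:upperkappa}. \hfill$\blacksquare$

\bigskip
\noindent\textbf{\emph{Proof of Theorem \ref{thm:lower}}}
By \eqref{eq:admissible} and \eqref{eq:netnu}, $\nu<0$ for small $a$. In view of \eqref{eq:order} and Theorem \ref{thm:upper}, it remains to bound $P_x$ and $P_u$ from below.

Concavity gives $\phi(bx_3/2)\ge x_3\,\phi(b/2)$ for $x_3\in[0,1]$, and $\phi(t)\ge\frac12\min(1,t)$ for $t\ge0$.
For $u=0$, therefore, \eqref{eq:netdyn} keeps $x_3$ in $[0,1]$, and
\begin{equation}\label{eq:grow}
x_3(k+1)\ge\min\big(\tfrac14,\,Ay_k\,x_3(k)\big),\qquad A=\tfrac a8\,\phi(b/2).
\end{equation}
Let $H=\max(2,1/A)$, let $K$ be the first index with $y_K\le H$, and set
\[
s_k=\frac14\prod_{k\le t<K}(Ay_t)^{-1}\qquad(0\le k\le K).
\]
Then $s_k\le\frac14$ and $s_{k+1}=Ay_ks_k$. By \eqref{eq:grow}, $x_3(k)\ge s_k$ implies $x_3(k+1)\ge s_{k+1}$.

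With zero input, the trajectory from $(\lambda,\lambda,0)$ has $x_3\equiv0$, while the one from $(\lambda,\lambda,s_0)$ has $x_3(K)\ge\frac14$.
By Lemma \ref{lem:scalar} with $d=0$,
\[
P_x(\lambda)\ge-\log(4s_0)=\sum_{k<K}\log(Ay_k)=(1+o(1))\,\Phi_{c,w}(\lambda).
\]
Now start the second trajectory from $(\lambda,\lambda,0)$ as well, and apply $u(0)=\phi^{-1}(2s_1)/a$ followed by zeros.
Since $s_1=A\lambda s_0\to0$, this input is admissible for large $\lambda$, and it has size $O(\lambda s_0)$.
It gives $x_3(1)=s_1$, hence $x_3(K)\ge\frac14$. So $P_u(\lambda)\ge-\log(4s_0)-O(\log\lambda)$, where $\log\lambda=o(\Phi_{c,w}(\lambda))$. \hfill$\blacksquare$

\bigskip
\noindent\textbf{\emph{Proof of Theorem \ref{thm:radius}}}

\noindent\emph{Claim i.}
Let $1\le\ell\le\lambda$ and $(x,u)\in\X_\ell\times\mathcal U$.
By \eqref{eq:concave}, $f_l\le\ell\bar\sigma_f$, $z_i\le\ell\bar\sigma_z$, and $|r_i|\le\ell\bar\phi_r$.
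Since $\nu_1+\nu_2\le1-\varepsilon\le1/\lambda$, formula \eqref{eq:jac} gives $\|J_i\|\le z_i+(1-z_i)Q_i$, with
\begin{equation}\label{eq:Q}
Q_i=\ell\,\big[\nu_1+4z_i(1-\bar\sigma_z)\nu_2\big]\le\frac\ell\lambda\,\max\big(1,\,4z_i(1-\bar\sigma_z)\big).
\end{equation}
As $\X_\ell$ is convex, a bound on all the $\|J_i\|$ is a Lipschitz constant for $F(\cdot,u)$ on $\X_\ell$.
If $\bar\sigma_z\ge\frac34$, then $Q_i\le1$ on $\X_\lambda$, and $\alpha(\lambda)=1$. Assume then that $\bar\sigma_z<\frac34$, that is, $\zeta=w+c<\log3$. We make three observations.

First, $\bar\sigma_z\ge\frac12$ gives $Q_i\le\max(1,2z_i)$. On $\X_\lambda$, therefore, $\|J_i\|\le1+(1-z_i)\max(0,2z_i-1)\le\frac98$.

Second, $4z_i(1-\bar\sigma_z)$ is at most $2$, and also at most $4\ell\bar\sigma_z(1-\bar\sigma_z)\le\ell$.
By \eqref{eq:Q}, $F(\cdot,u)$ is nonexpansive on $\X_\ell$ whenever $\ell\le\max(\sqrt\lambda,\lambda/2)$.
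This maximum is at least $1+(\lambda-1)/3$, as one sees from $\sqrt\lambda$ if $\lambda\le4$ and from $\lambda/2$ otherwise.

Third, $\lambda\nu_2\le1$ gives $c\lambda\le4/(1+e^\zeta)$. The function $\zeta+4/(1+e^\zeta)$ is nondecreasing, so $w+c\lambda\le1+\log3$.
Since $\sigma(1+\log3)^{-10}=(1+1/(3e))^{10}>3$, recursion \eqref{eq:ell} yields $\ell_{10}\le1+(\lambda-1)/3$.

Only the first ten steps can thus increase distances, and $\alpha(\lambda)\le(9/8)^{10}<4$.

\medskip
\noindent\emph{Claim ii.}
Put $a=(1-\varepsilon)/(b/4+\sigma(b))$. For $c=0$, \eqref{eq:netnu} gives $\nu=-\varepsilon$ whatever $w$ is.
As $b\to\infty$, $ab/4\to1-\varepsilon>1/\lambda$. We can therefore fix $b$ and $\lambda_0<\lambda$ so that $\varrho=\frac12+ab\lambda_0/8>1$.
Now $y_k=\sigma(w)^k\lambda\ge\lambda\exp(-ke^{-w})\ge\lambda_0$ for $0\le k\le e^w\log(\lambda/\lambda_0)$.
The claim follows from \eqref{eq:product}, with $\eta=\log(\lambda/\lambda_0)\log\varrho$. \hfill$\blacksquare$

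\bigskip
\noindent\textbf{\emph{Proof of Proposition \ref{prop:criterion}}}
We use an invariant cone, as is standard in hyperbolic dynamics \cite{katok}. Throughout, $u=0$.

\medskip
\noindent\emph{Step 1: a box.}
Let $N$ be the set of units outside $S\cup\{p\}$. Define
\[
x^\star=t\xi+qe_j+\sum_{m\in N}\operatorname{sign}\big((U_rv)_m\big)\,e_m ,
\]
where $q$ is chosen so that $(U_fx^\star+b_f)_j=\sigma^{-1}(h)$. By (b) and (d), such a $q$ exists and does not depend on $t$. Put $t=\lambda-|q|$.
For a constant $d\in(0,\frac12]$ to be fixed below, let
\[
\mathcal B=\big\{x:\ |x_p|\le d,\ \ |x_i-x_i^\star|\le\vartheta d\ \text{ for }i\ne p\big\},\qquad
\vartheta=\frac{|[U_f]_{jp}|}{2\|U_f\|}\le\frac12 .
\]
The following estimates are uniform on $\mathcal B$, for large $t$.

We have $x=t\xi+O(1)$. By (a), $1-z_i=O(e^{-\theta t})$ for $i\in S$, and $z_p$ is exponentially small in $t$.
By (b), for $l\in S\setminus\{j\}$ the gate $f_l$ is exponentially close to $1$ or to $0$, according to the sign of $(U_f\xi)_l$. On the other hand,
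\begin{equation}\label{eq:fj}
f_j=\sigma\big(\sigma^{-1}(h)+e_j'U_f(x-x^\star)\big)
\end{equation}
is bounded away from $0$ and $1$, and $|f_j-h|\le\|U_f\|d/4$. Consequently, for every unit $i$,
\begin{equation}\label{eq:ri}
r_i=\phi\Big(t\,\big[(U_rv)_i+[U_r]_{ij}\,\xi_j\,(f_j-h)\big]+O(1)\Big).
\end{equation}
By (c), we can fix $d$ so that $\|U_r\|\|U_f\|d/4\le|(U_rv)_m|/2$ for all $m\in N$. Then $r_m$ is exponentially close to $x_m^\star=\pm1$ for $m\in N$.

\medskip
\noindent\emph{Step 2: three properties of the box.}

\emph{Confinement.} In $\mathcal B$, a unit of $S$ moves by $O(te^{-\theta t})$ per step. A unit $m\in N$ moves to a convex combination of $x_m$ and $r_m$, both within $\vartheta d$ of $x_m^\star$.
Hence there is an integer $K\ge e^{\theta t}/(Ct)$ with the following property: a trajectory from $x^\star+se_p$ stays in $\mathcal B$ up to any time $k\le K$, provided that $|x_p|\le d$ up to that time.

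\emph{Crossing.} On the face $x_p=\pm d$, the quantity $e_j'U_f(x-x^\star)$ has the sign of $\pm[U_f]_{jp}$ and absolute value at least $d\,|[U_f]_{jp}|/2$.
By \eqref{eq:fj}, \eqref{eq:ri}, (c), and (d), $r_p$ tends to $1$ on one of these faces and to $-1$ on the other.
Since $x_p^+=r_p+O(z_p)$, we have $x_p^+\ge\frac12$ on one face and $x_p^+\le-\frac12$ on the other.

\emph{Expansion.} The square bracket in \eqref{eq:jac} is $O(t)$, so $\|J_i\|=O(1)$ for $i\in S$.
For $m\in N$, the factor $x_m-r_m$ is bounded and $1-r_m^2$ is exponentially small, so $\|J_m\|=O(1)$ too.
Since $x_lf_l(1-f_l)=O(1)$ for all $l\ne j$, the remaining row is
\[
J_p=(1-z_p)(1-r_p^2)\,[U_r]_{pj}\,x_jf_j(1-f_j)\;e_j'U_f+O(1).
\]
Suppose that $|x_p^+|\le\frac12$. Then $|r_p|\le\frac34$, and the coefficient of $e_j'U_f$ has absolute value at least $t/C$.
Let $\delta$ belong to the cone $\mathcal C=\{\delta:|\delta_i|\le\vartheta|\delta_p|\text{ for }i\ne p\}$. Then $\|\delta\|=|\delta_p|$ and $|e_j'U_f\delta|\ge|[U_f]_{jp}||\delta_p|/2$.
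Hence $|J_p\delta|\ge c_0t|\delta_p|$ for a constant $c_0>0$, while $|J_i\delta|\le C|\delta_p|$ for $i\ne p$. In particular, the Jacobian maps $\mathcal C$ into itself.

\medskip
\noindent\emph{Step 3: nested intervals.}
Let $x(k;s)$ be the trajectory from $x^\star+se_p$, which lies in $\X_\lambda$ for $s\in I_0=[-d,d]$.
We construct closed intervals $I_0\supseteq\dots\supseteq I_K$ such that $x_p(k;\cdot)$ maps $I_k$ onto $[-d,d]$, and sends its two endpoints to $-d$ and $d$ in some order.
Given $I_k$, confinement shows that $x(k;s)\in\mathcal B$ for $s\in I_k$. By crossing, $x_p(k+1;\cdot)$ is at least $\frac12$ at one endpoint of $I_k$ and at most $-\frac12$ at the other. Continuity then provides $I_{k+1}$.

For $s\in I_K$ the expansion property applies at the times $0,\dots,K-1$, starting from $e_p\in\mathcal C$.
So $|\partial x_p(K;s)/\partial s|\ge(c_0t)^K$ on $I_K$, and $I_K$ has length at most $2d(c_0t)^{-K}$.
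By crossing, the trajectories from its two endpoints are at distance at least $1$ at time $K+1$.
Therefore $P_x(\lambda)\ge K\log(c_0t)-\log(8d)$, which gives \eqref{eq:lowertheta}. \hfill$\blacksquare$

\bigskip
\noindent\textbf{\emph{Proof of Theorem \ref{thm:random}}}
If $(G_z,G_f,G_r)$ meets the hypotheses of Proposition \ref{prop:criterion} with some $\theta$, every network in $\mathcal G$ meets them with $s_z\theta$. Moreover, $\kappa(s_zG_z)=s_z\kappa(G_z)$. It is thus enough to study the unscaled matrices.

\medskip
\noindent\emph{Claim i.}
Fix three distinct units $j,l,p$, and let $S=\{j,l\}$. Take $(\xi_j,\xi_l)$ proportional to $([G_f]_{jl},-[G_f]_{jj})$, so that $(G_f\xi)_j=0$.
Almost surely $\xi$ can be normalized so that $\|\xi\|=1$ and $(G_f\xi)_l>0$. The equation $(G_rv)_p=0$ then reads
\[
h=\frac{[G_r]_{pl}\,[G_f]_{jj}}{[G_r]_{pj}\,[G_f]_{jl}} .
\]
This is a ratio of two independent, identically distributed, symmetric variables without atoms. It lies in $(0,1)$ with probability $\frac14$.
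Given $G_f$ and $G_r$, the components $j,l,p$ of $G_z\xi$ are independent, symmetric, and almost surely nonzero. They have signs $+,+,-$ with probability $\frac18$.
The remaining requirements hold almost surely; for (c), note that $v\ne0$ is independent of the rows $m\ne p$ of $G_r$.

The triple thus succeeds with probability $1/32$. Up to a null event, its success depends only on the entries whose two indices are in $\{j,l,p\}$.
Disjoint triples are therefore independent, and there are $\lfloor n/3\rfloor$ of them.

\medskip
\noindent\emph{Claim ii.}
Here asymptotic notation refers to $n\to\infty$, and ``w.h.p.'' means with probability tending to one.
Write $\kappa=\kappa(G_z)$. We show that w.h.p. $\kappa\ge0.09\sqrt n$ and Proposition \ref{prop:criterion} applies with $\theta\ge(1-o(1))\kappa$.
Together with \eqref{eq:order} and \eqref{eq:upperkappa}, this gives \eqref{eq:typical}.
Note that w.h.p. all the entries of the three matrices are at most $\log n$ in absolute value.

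\medskip
\noindent\emph{Step 1: the size of $\kappa$.}
Gordon's inequality \cite{gordon} states that, for compact subsets $Y$ and $\Xi$ of the Euclidean unit sphere and a standard Gaussian vector $\chi$,
\[
\mathbb E\min_{y\in Y}\max_{\xi\in\Xi}y'G_z\xi\ \ge\ \mathbb E\max_{\xi\in\Xi}\chi'\xi-\mathbb E\max_{y\in Y}\chi'y .
\]
Let $\Xi=\{\pm1/\sqrt n\}^n$, and let $Y$ consist of the nonnegative unit vectors. The right-hand side is at least $\sqrt{2n/\pi}-\sqrt{n/2}>0.0907\sqrt n$.
The min-max is a $1$-Lipschitz function of $G_z$ in the Frobenius norm, so by Gaussian concentration \cite{blm} it exceeds $0.09\sqrt n$ w.h.p.
In that event, every probability vector $y$ satisfies $\max_{\|\xi\|\le1}y'G_z\xi\ge0.09\,n\|y\|_2\ge0.09\sqrt n$.
By the minimax theorem, $\kappa\ge\max_{\|\xi\|\le1}\min_i(G_z\xi)_i\ge0.09\sqrt n$.

\medskip
\noindent\emph{Step 2: reserving units.}
Form a set $R$ by including each unit with probability $n^{-1/3}$, independently of the other units and of the matrices. W.h.p. $|R|\ge n^{2/3}/2$.
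Let $\hat G$ be the principal submatrix of $G_z$ on the complement of $R$.

Let $(S^0,\xi^0)$ attain $\kappa$, and condition on $G_z$, with entries bounded by $\log n$.
For each $i$, the sum $\sum_{l\notin R}[G_z]_{il}\xi_l^0$ has mean $(1-n^{-1/3})(G_z\xi^0)_i$ and variance at most $n^{2/3}(\log n)^2$, and its independent terms are bounded by $\log n$.
By Bernstein's inequality \cite{blm} and a union bound, w.h.p. all these sums are within $n^{2/5}$ of their means.
For $i\in S^0$ they are then at least $(1-o(1))\kappa>0$, by Step 1. In particular $S^0\setminus R$ is nonempty, and restricting $\xi^0$ to it shows that $\kappa(\hat G)\ge(1-o(1))\kappa$.

\medskip
\noindent\emph{Step 3: balancing one forget gate.}
Now condition only on $(R,\hat G)$, in the likely event that $\kappa(\hat G)\ge0.08\sqrt n$ and the entries of $\hat G$ are bounded by $\log n$.
Let $(S,\xi^1)$ be the lexicographically first maximizer in the definition of $\kappa(\hat G)$, with $\xi^1$ extended by zeros.
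Then $|S|\ge\kappa(\hat G)/\log n\ge0.08\sqrt n/\log n$. By homogeneity, some $j\in S$ has $|\xi_j^1|=1$; take the first one.

Let $\chi$ be the $j$-th row of $G_f$, transposed, with its entries outside $S$ replaced by zeros. It is standard Gaussian on $S$. Set
\[
\xi^2=\xi^1-\frac{\chi'\xi^1}{\|\chi\|_2^2}\,\chi,\qquad \xi=\frac{\xi^2}{\|\xi^2\|},
\]
so that $(G_f\xi)_j=0$. By Gaussian tail bounds, w.h.p.
\[
\|\chi\|_2^2\ge\frac{|S|}2,\qquad\|\chi\|\le\log n,\qquad|\chi'\xi^1|\le\sqrt{|S|}\,\log n,\qquad
\max_{i\in S}|(G_z\chi)_i|\le\sqrt{|S|}\,(\log n)^2 .
\]
Hence $\|\xi^2-\xi^1\|\le2(\log n)^2/\sqrt{|S|}=o(1)$, and $|(G_z(\xi^2-\xi^1))_i|\le2(\log n)^3$ for $i\in S$. It follows that $|\xi_j|\ge\frac12$ and
\[
\theta=\min_{i\in S}(G_z\xi)_i\ge(1-o(1))\,\kappa(\hat G).
\]
The vector $\xi$ has at least $\theta/\log n\to\infty$ nonzero entries. Given $\xi$, the numbers $(G_f\xi)_l$ with $l\ne j$ are independent, centered, nondegenerate Gaussians.
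So (b) holds almost surely, and w.h.p. the vector $v^0=\sum\xi_le_l$, summed over the $l\ne j$ with $(G_f\xi)_l>0$, is nonzero.

\medskip
\noindent\emph{Step 4: closing the loop.}
Condition on $(R,\hat G,G_f)$, in the event that $|R|\ge n^{2/3}/2$, $|\xi_j|\ge\frac12$, and $v^0\ne0$.
The matrix $G_r$ and the rows of $G_z$ indexed by $R$ are still independent and standard Gaussian.
For $p\in R$, the equation $(G_rv)_p=0$, with $v=v^0+h\xi_je_j$, has the solution
\[
h_p=-\frac{(G_rv^0)_p}{[G_r]_{pj}\,\xi_j}.
\]
This is a centered Cauchy variable with scale $\|v^0\|_2/|\xi_j|\le2\sqrt n$.
The events $\{h_p\in(0,1),\ (G_z\xi)_p<0\}$, for $p\in R$, are therefore independent, and each has probability at least $\frac1{2\pi}\arctan\frac1{2\sqrt n}$.
Since $|R|/\sqrt n\to\infty$, w.h.p. one of them occurs.
For each fixed $p$, the rest of (c) and (d) holds almost surely, as in the proof of claim i. All the hypotheses of Proposition \ref{prop:criterion} are thus met w.h.p. \hfill$\blacksquare$

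\section{Proofs for deep GRUs}\label{app:deep}
\noindent\textbf{\emph{Proof of Proposition \ref{prop:deep}}}
By \eqref{eq:shrink}, every layer stays in its cube of radius $\lambda$, whatever its input is.
Once layer $i-1$ has entered its unit cube, the input of layer $i$ is unity-bounded, and Lemma \ref{lem:entry} applies to layer $i$ from that moment.
The whole state is thus in $\X_1$ after $T\le\sum_iT^i(\lambda)\le Ce^{\kappa\lambda}\log\lambda$ steps, for $\lambda\ge2$.

The Lipschitz bound of Lemma \ref{lem:basic} holds for arbitrary inputs. Applying it layer by layer shows that $D_k=\|\Delta x(k)\|+\|\Delta\bm u\|$ satisfies $D_{k+1}\le(C\lambda)^MD_k$.
Inside $\X_1$, as in \cite[Appendix B]{bfs}, the inequalities \eqref{eq:contract} of the layers combine into a linear recursive bound on the vector of the $\|\Delta x^i\|$.
Its matrix is nonnegative and triangular with diagonal entries $\rho^i<\rho$, so its $k$-th power is $O(\rho^k)$. Hence
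\[
\|\Delta x(k)\|\le C\big(\rho^{k-T}\|\Delta x(T)\|+\|\Delta\bm u\|\big)\qquad(k\ge T).
\]
As in \eqref{eq:mu}, it follows that $\mu(\lambda)\le C\rho^{-T}(C\lambda)^{MT}$. This proves the upper bound and, since $\mu$ is nondecreasing, the $\delta$ISS property for every $\lambda\ge1$.

Finally, suppose that layer $i$ meets the hypotheses of Proposition \ref{prop:criterion}, and set $u=0$.
By \eqref{eq:contract} and the contraction mapping theorem, applied to one layer at a time, the first $i-1$ layers have an equilibrium in their unit cubes.
If they start there, layer $i$ receives a constant input, which can be absorbed in its biases.
Proposition \ref{prop:criterion} allows arbitrary biases, and provides a separating pair for this layer. Giving each of the other layers the same initial state in both trajectories yields \eqref{eq:lowertheta} for the deep network. \hfill$\blacksquare$

\end{document}
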